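\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\cam}{\mathcal C}
\newcommand{\cone}{\hat{\mathcal C}}
\newcommand{\bA}{\mathbf A}
\newcommand{\cN}{\mathcal N}
\newcommand{\so}{\mathfrak{so}_3}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ev}{ev}

\begin{document}

\title{Monocular 3D Pose Recovery without 3D Supervision:\\ a Sharp Landmark Threshold and a Polynomial-Time Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dictionary methods lift $p$ image landmarks to 3D by fitting $Y=\Pi R\sum_{i=1}^D c_iB_i$ with an $s$-sparse $c$. The dictionary $\{B_i\}$ is normally trained on motion capture data. We determine when it can be obtained from 2D landmarks alone, with all cameras, coefficients and supports unknown, and with no pose seen twice. Factorization theory needs $3s\le p-1$. We prove that for almost every dictionary, of any size $D$, polynomially many noiseless images determine the model and all 3D poses, up to mirroring, if and only if
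\begin{align*}
s\le 2p-6 .
\end{align*}
For linear shape models ($D=s$), the classical setting of non-rigid structure from motion, we also give an exact algorithm. For each fixed $\epsilon>0$ it uses polynomially many real operations whenever, in addition,
\begin{align*}
s\le (2-\epsilon)(p-1).
\end{align*}
This exceeds the factorization limit by a factor approaching six, and the constant $2$ is optimal. The proofs replace the rank of the measurement matrix by the geometry of the variety of all possible views.
\end{abstract}

\section{Introduction}

A single image does not determine the depths of the landmarks of a deformable object, so monocular pose recovery needs a shape prior. Two priors are standard: a linear shape model \cite{cootes}, and sparse combinations from an over-complete dictionary \cite{rama,zhou}. Wangni et al.~\cite{wangni} study the second with nonconvex regularization, and ask how basic quantities such as the dictionary size govern recovery. They argue for this pipeline on the ground that 2D annotations are abundant while 3D annotations are expensive. Yet the dictionary itself is trained on 3D data. This paper asks when that remaining use of 3D data is necessary.

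Earlier work on learning shape from 2D landmarks falls into three lines. 1) Factorization, introduced for rigid scenes in \cite{tomasi} and for $s$ basis shapes in \cite{bregler}. Closed-form solutions appear in \cite{xiao,hartley}. Akhter et al.~\cite{akhter} show that orthonormality of the cameras determines the shapes, and Dai et al.~\cite{dai} give a prior-free method; see \cite{kumar} for a recent solver. These guarantees start from a measurement matrix of rank $3s$, so they need $3s\le p-1$. Beyond that point the rank imposes no constraint, a limitation stressed in \cite{deep}. 2) Sparse models. Kong and Lucey \cite{kong} reduce the problem to block-sparse dictionary learning. Uniqueness results of this kind \cite{hillar,garfinkle} use spark conditions, and independence of $2s$ blocks of three rows needs $6s\le p-1$. 3) Deep networks trained on 2D landmarks \cite{drover,deep,c3dpo}. These reconstruct complex objects well, but come with no guarantee that a model fitting the images has the right depths.

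In this work we show that the rank bound is not a limit of the problem. A centered image has $2p-2$ coordinates and brings $s+3$ unknowns of its own. One spare coordinate per image turns out to be enough to identify the entire dictionary, and without it no number of images is enough (Theorem~\ref{th:main}). For the 15-joint skeleton of \cite{wangni}, this allows $s\le24$, where the two earlier conditions allow $s\le4$ and $s\le2$. For linear models, almost the whole identifiable range is reached in polynomial time (Theorem~\ref{th:alg}).

Counting parameters suggests the threshold, but it cannot exclude a second, distant model that produces the same images. Excluding it is the main step (Theorem~\ref{th:rigid}). We borrow three ideas. Recovering a ruling from adjoint differential forms comes from adjunction theory \cite{bs}. Fitting polynomials to data and differentiating them comes from generalized PCA \cite{gpca}. Matching the subspaces of two dictionaries before their atoms comes from \cite{hillar,garfinkle}.

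\section{3D Pose Recovery with an Unknown Dictionary}

Let $p\ge4$. We remove translation by centering, and use an orthonormal basis of the centered vectors. A 3D pose is then a $3\times q$ matrix, where
\[
q=p-1 .
\]
A dictionary is a list $B=(B_1,\dots,B_D)$ of such matrices, called atoms. We write $B(c)=\sum_ic_iB_i$, and $V_I$ for the span of the atoms indexed by $I$. A camera is a matrix $A=\Pi R\in\R^{2\times3}$ with $AA^\top=I_2$; the weak-perspective scale is absorbed in $c$. Its viewing direction $v_A$ is the cross product of its rows, so $A^\top A=I_3-v_Av_A^\top$. The images and their hidden depths are
\begin{equation}\label{eq:model}
Y_t=A_tB(c_t),\qquad d_t=v_{A_t}^\top B(c_t),
\end{equation}
for $t=1,\dots,N$. This is the physical model of \cite{zhou,wangni}, before its relaxation to one rotation per atom.

The samples are i.i.d. The support $I_t$ of $c_t$ is a uniform $s$-subset of $\{1,\dots,D\}$. Given $I_t$, the camera and the $s$ coefficients have a joint density with respect to Haar and Lebesgue measure. This density is unknown and arbitrary. For example, the coefficients may be positive, and the cameras may lie in a narrow range that depends on the pose.

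\begin{definition}
An explanation of the images is any real dictionary $B'$ of $D$ atoms, with cameras $A_t'$ and vectors $c_t'$ having at most $s$ nonzero entries, such that $Y_t=A_t'B'(c_t')$ for all $t$. It is correct if its depths satisfy $d_t'=\pm d_t$ for all $t$.
\end{definition}

The sign is the usual mirror ambiguity: $(-A,-c)$ gives the same image as $(A,c)$ and opposite depths. The dictionary has unavoidable ambiguities too. We call $B'$ \emph{equivalent} to $B$ in the following cases.
\begin{itemize}
\item If $D=s$: its span is $GV$ for some $G\in O(3)$, where $V$ is the span of $B$.
\item If $D>s$: $B_j'=\lambda_jGB_{\sigma(j)}$ for a permutation $\sigma$, scalars $\lambda_j\ne0$ and $G\in O(3)$. When $s=1$, $G$ may depend on $j$.
\end{itemize}

\section{The View Variety}

We pass to complex scalars, with the bilinear form $\langle P,Q\rangle=\mathrm{tr}(P^\top Q)$. A property holds \emph{generically} if it holds outside a proper algebraic subset. For cameras, poses and dictionaries, it then holds at almost every real point. Let
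\begin{align*}
\cam&=\{A\in\C^{2\times3}:AA^\top=I_2\},\\
\cone&=\{A\in\C^{2\times3}:AA^\top\in\C I_2\}.
\end{align*}
The variety $\cam\cong SO(3,\C)$ is irreducible of dimension three.

\begin{definition}
The view variety $X_V\subseteq\C^{2\times q}$ of a subspace $V\subseteq\C^{3\times q}$ is the Zariski closure of $\bigcup_{A\in\cam}AV$.
\end{definition}

It is irreducible, of dimension at most $\dim V+3$. Real subspaces are identified with their complexifications.

If a matrix has rows $r_1,r_2$, we call $r_1\pm \mathrm ir_2$ its two \emph{halves}. Then $A\in\cone$ exactly when both halves lie on the null cone $zz^\top=0$. So $\cone$ is irreducible and spans $\C^{2\times3}$. Null vectors are parametrized by
\[
z(\xi)=(\xi_1^2-\xi_2^2,\ \mathrm i(\xi_1^2+\xi_2^2),\ 2\xi_1\xi_2).
\]
We identify $S\in\C^{3\times q}$ with the $q$-tuple of binary quadratic forms $S(\xi)=z(\xi)S$, and write $\ev_\xi$ for $S\mapsto S(\xi)$.

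\begin{lemma}\label{lem:gen}
Let $1\le s\le2q-4$. A generic $s$-dimensional $V$ has these properties.
\begin{itemize}
\item[(a)] For generic $(A,S)\in\cam\times V$, the only pairs in $\cam\times V$ with product $AS$ are $\pm(A,S)$.
\item[(b)] $V$ contains a matrix of rank three, and none of rank one.
\item[(c)] If $s\ne q$, then $\ev_\xi|_V$ has rank $\min(s,q)$ for all $\xi\ne0$. If $s=q$, its determinant $\Delta(\xi)$ has only simple zeros on $\PP^1$.
\end{itemize}
\end{lemma}

\begin{proof}
A generic $k$-dimensional subspace of $\C^n$ meets a given cone of dimension at most $n-k$ only at zero. We use this repeatedly.

For (a), fix $A$ and a rank-three $S$. If $A'S'=AS$, then $S'=A'^\top AS+v_{A'}w$ for a row vector $w$. These matrices generate a cone of dimension at most $q+4$. Since $(s-1)+(q+4)\le3q-1$, for a generic $V$ containing $S$ the space $V/\C S$ avoids the image of this cone. Then $S'\in V$ forces $S'=\lambda S$, hence $\lambda A'=A$ and $\lambda=\pm1$. The exceptional triples $(V,A,S)$ thus form a constructible set that is not dense, which proves (a).

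For (b), rank-one matrices form a cone of dimension $q+2$. For (c) with $s<q$, the matrices killed by some $\ev_\xi$ form a cone of dimension $2q+1$, which $V$ avoids. For $s>q$, the space $V^\perp$ avoids the cone $\{z(\xi)^\top w\}$ of dimension $q+1$. For $s=q$ the condition is open. It holds when the $k$th basis element has a single nonzero column, in position $k$, and these $q$ quadratic forms have $2q$ distinct roots.
\end{proof}

Part (a) is recovery from one image when the model is known. It gives $\dim X_V=s+3$.

\begin{lemma}\label{lem:cap}
Suppose $V$ has no matrix of rank one. If $S\in V+v\,\C^{1\times q}$ for generic $v\in\C^3$, then $S\in V$.
\end{lemma}

\begin{proof}
The map $w\mapsto vw\bmod V$ is injective for every $v\ne0$. Solvability of $vw\equiv S$ is therefore a closed condition on $\C^3\setminus\{0\}$, so it holds everywhere, and the solution $w(v)$ is regular there. A regular function on $\C^3\setminus\{0\}$ is a polynomial. As $w$ is homogeneous of degree $-1$, it is zero.
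\end{proof}

\section{Three-Stage Reconstruction}\label{sec:alg}

Let $D=s$, and let $V$ be the span of the atoms. A normal vector $\Lambda$ to $X_V$ at $AS$ is orthogonal to the linear space $AV\subseteq X_V$, so $A^\top\Lambda\in V^\perp$. Each image therefore reveals part of $V^\perp$, in the frame of its own camera. The algorithm computes these parts and aligns a bounded number of them. It has two integer parameters $m$ and $n$.

\textbf{Stage 1 (fitting).} By linear algebra, find all forms of degree $m$ on $\R^{2\times q}$ that vanish at $Y_1,\dots,Y_N$.

\textbf{Stage 2 (differentiation).} For $t\le n$, let $\cN_t$ be the span of their gradients at $Y_t$.

\textbf{Stage 3 (alignment).} Find real cameras $A_1',\dots,A_n'$ such that
\begin{equation}\label{eq:align}
V'=\Big(\sum_{t\le n}A_t'^\top\cN_t\Big)^{\perp}
\end{equation}
has dimension $s$, and every image lies in $AV'$ for some real camera $A$. Return $V'$.

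Only Stage 3 is nonlinear. We will show that $m$ and $n$ can be chosen independently of $p$, so this stage can be solved globally in polynomial time.

\section{Theoretical Analysis}

\subsection{The views determine the model}

In the next theorem only $V$ is generic. The competing model is arbitrary.

\begin{theorem}\label{th:rigid}
Let $1\le s\le2q-4$, and let $V$ satisfy (a)--(c) of Lemma~\ref{lem:gen}. If $\dim V'\le s$ and $X_V\subseteq X_{V'}$, then $V'=GV$ for some $G\in O(3,\C)$. If $V$ and $V'$ are real, so is $G$.
\end{theorem}

\begin{proof}
By dimension and irreducibility, $X_V=X_{V'}=:X$ and $\dim V'=s$. Also $\dim AV'=s$ for generic $A$. Steps 1--4 prove that
\begin{equation}\label{eq:psi}
AV'=\psi(A)V\quad\text{for generic }A\in\cone,
\end{equation}
where $\psi$ is a linear automorphism of $\C^{2\times3}$ preserving $\cone$. Step 5 identifies $\psi$.

\emph{Step 1: a smooth space of cameras.}
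Let $\bA$ be the matrix with halves $az(\xi)$ and $bz(\eta)$. Give the variables the degrees
\begin{align*}
\deg\xi&=(1,0,0),&\deg a&=(-2,0,1),\\
\deg\eta&=(0,1,0),&\deg b&=(0,-2,1).
\end{align*}
Let $Z$ be the quotient of $\{\xi\ne0,\eta\ne0,(a,b)\ne0\}$ by the corresponding action of $(\C^*)^3$. It is a smooth toric threefold, a $\PP^1$-bundle over $\PP^1\times\PP^1$. Its Picard group is $\mathbb Z^3$, and sections of line bundles are polynomials of the given degree. Its canonical class is minus the sum of the degrees of the six variables \cite{cls}, so $K_Z=(0,0,-2)$.

The polynomials of degree $(0,0,k)$ are exactly the forms of degree $k$ in the entries of $\bA$. The map $\bA$ is a birational morphism from $Z$ to $Z_0=\PP(\cone)\subset\PP^5$. Both contain $\cam/\pm$ as an open subset.

\emph{Step 2: forms that depend only on the camera.}
Let $W$ be $V$ or $V'$, and put $e=\max(s-q,0)$. A basis of $W$ gives an $s\times2q$ matrix with rows $(aS_k(\xi),bS_k(\eta))$. Its maximal minors are the Pl\"ucker coordinates of $\bA W$. On each of the divisors $a=0$, $b=0$ and $\det(\xi,\eta)=0$, this matrix has rank at most $q$. So the minors are divisible by $(ab\det(\xi,\eta))^e$. We call the quotients the \emph{reduced minors}. They have degree $\mu=(e,e,s-2e)$.

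Choose a smooth projective birational model $\pi:\tilde Z\to Z$ on which $\bA W$ extends to a rank-$s$ subbundle $L$ of $\tilde Z\times\C^{2\times q}$. Then $\det L^*=\pi^*\mu-\Gamma$, where $\Gamma\ge0$ is the common divisor of the pulled-back reduced minors. The total space $T_W$ of $L$ is smooth, and $T_W\to X$ is proper and surjective.

Let $\Omega_W$ be the space of regular top-degree forms on $T_W$ that have weight $s$ under scaling of the fibers. In local coordinates such a form is $f(x)\,dx\wedge du_1\wedge\dots\wedge du_s$, with $f$ independent of the fiber coordinates $u$. Put
\[
\kappa=K_Z+\mu=(e,e,s-2e-2).
\]
Since $K_{\tilde Z/Z}$ is effective and exceptional,
\begin{equation}\label{eq:adj}
\Omega_W=H^0(\tilde Z,\pi^*\kappa+K_{\tilde Z/Z}-\Gamma)\subseteq H^0(Z,\kappa).
\end{equation}
We claim equality for $W=V$. It suffices to show $\Gamma\le K_{\tilde Z/Z}$.

If $s\ne q$, we show that the reduced minors have no common zero, so $\Gamma=0$. By symmetry consider a point with $a\ne0$. If $s<q$, the first half already has rank $s$ by (c). If $s>q$, take an affine coordinate $\tau$ on $\PP^1$ in which $\xi,\eta$ have finite values $x,y$. By (c), $\ev_x$ is onto. So, locally in $x$, we can choose a regularly varying basis of $V$ whose last $e$ elements span $\ker\ev_x$. Write these as $(\tau-x)P_k(\tau)$, with $P_k$ of degree at most one. The reduced minors that use the whole first half are, up to units, the maximal minors of the $e\times q$ matrix $(P_k(y))_k$. If they all vanished, $V$ would contain a nonzero element $(\tau-x)(\tau-y)w$. This has rank one, contrary to (b).

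If $s=q$, the minors include the coprime polynomials $a^q\Delta(\xi)$ and $b^q\Delta(\eta)$. At any common zero, one of them has nonzero differential, by (c). Let $E$ be a component of $\Gamma$; then $\pi(E)$ has codimension at least two. At a general point of $\pi(E)$, choose local coordinates $x_1,x_2,x_3$ such that $x_1$ is that minor and $x_2$ also vanishes on $\pi(E)$. Pulling back $dx_1\wedge dx_2\wedge dx_3$ gives
\[
\ord_EK_{\tilde Z/Z}\ge\ord_Ex_1+\ord_Ex_2-1\ge\ord_E\Gamma .
\]
This proves the claim.

\emph{Step 3: proof of (\ref{eq:psi}) for $s\ge3$.}
By (a), $T_V\to X$ is birational. We obtain a dominant rational map $\Psi:T_{V'}\dashrightarrow T_V$ over $X$, which commutes with scaling. Since $T_V\to X$ is proper and $T_{V'}$ is smooth, $\Psi$ is defined outside a set of codimension two. Pullbacks of regular forms are therefore regular, and we get injective linear maps
\[
H^0(Z,\kappa)=\Omega_V\xrightarrow{\ \Psi^*\ }\Omega_{V'}\subseteq H^0(Z,\kappa).
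\]
Their composition is an isomorphism, because the space is finite-dimensional.

Let $\iota$ be the map from $Z$ to projective space given by $H^0(Z,\kappa)$. Comparing ratios of forms, we find an invertible projective transformation $\ell$ with
\[
\iota(\text{camera of }\Psi(y))=\ell\big(\iota(\text{camera of }y)\big)
\]
for generic $y\in T_{V'}$. In particular $\ell$ preserves $\iota(Z)$.

The third entry of $\kappa$ is $\min(s,2q-s)-2\ge1$. If $e\ge1$, then $\iota$ embeds $Z$, since $\xi,\eta,\bA$ jointly do. If $e=0$, then $\iota(Z)$ is a Veronese image of $Z_0$. Thus $\ell$ induces an automorphism $\psi$ of $Z$ or of $Z_0$, respectively, and $AV'=\psi(A)V$ generically.

This automorphism preserves a positive multiple of the class $(0,0,1)$, namely $-K_Z$ in the first case and $\kappa$ in the second. Both Picard groups are torsion-free. For $Z_0$ this holds because a projective complete intersection of dimension at least three has Picard group $\mathbb Z$ \cite[XII, Cor.~3.7]{sga}. So $\psi$ preserves $(0,0,1)$, and acts linearly on its sections, the entries of $\bA$.

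\emph{Step 4: proof of (\ref{eq:psi}) for $s\le2$.}
If $s=1$, let $S,S'$ span $V,V'$. The linear span of $X$ determines their row spaces. So $S'=GS$ with $G$ invertible, and $\psi(A)=AG$ works.

Let $s=2$, so $s<q$. By (a) there is a dominant rational map $Z\times\PP(V')\dashrightarrow Z_0\times\PP(V)$, sending $(\bA,S')$ to the pair $(A,S)$ with $AS$ proportional to $\bA S'$. Write each of $A$ and $S$ as a tuple of coprime homogeneous polynomials. By (c), nonzero elements of $\cone$ and $V$ have nonzero product. Hence the entries of $AS$ are coprime too, and
\[
\bA S'=f\,AS
\]
for a polynomial $f$. Exactly one of $f,A,S$ involves $S'$, and it does so linearly. It is not $f$, since $\dim\bA V'=2$.

Suppose it is $A$. Then generically $\bA V'=PS$, where $P$ is a two-dimensional linear subspace of $\cone$. The null cone contains no plane, so $P$ is the direct sum of a line in each half. Thus $\bA V'$ is unchanged by rotations of the image plane. This gives $\dim X\le s+2$, a contradiction.

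So $A$ depends only on the point of $Z$. By dominance it involves $(a,b)$. The third degrees of $f,A,S$ are nonnegative and add up to one, so $f$ and $S$ do not involve $(a,b)$. Hence $\deg A=(-i,-j,1)$ with $i,j\ge0$, and $\xi_1^i\eta_1^jA=\psi(\bA)$ for a linear map $\psi$. It maps $\cone$ dominantly to itself, so it is invertible.

\emph{Step 5: the form of $\psi$.}
For $g\in O(2,\C)$, (\ref{eq:psi}) gives $\psi(gA)V=g\psi(A)V$. By (a), $\psi(gA)$ is proportional to $g\psi(A)$ for generic $A$. The irreducible set $\cone$ then lies in one eigenspace of $(g\psi)^{-1}\psi g$. Since $\cone$ spans, $\psi g=\chi(g)g\psi$ for a character $\chi$.

The reflections generate $O(2,\C)$ and are all conjugate, so $\chi$ is $1$ or $\det$. By Schur's lemma, $\psi(A)=AG$ or $\psi(A)=JAG$, where $J$ is the quarter turn. The matrix $G$ preserves the null cone, so after rescaling it is orthogonal. Put $W=GV$.

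Suppose $AV'=JAW$ generically. As $J$ multiplies the two halves by $\mathrm i$ and $-\mathrm i$, for generic $\xi,\eta$ we have
\[
\{(S'(\xi),S'(\eta))\}_{S'\in V'}=\{(S(\xi),-S(\eta))\}_{S\in W}.
\]
By (c), the first halves span a space of dimension $r=\min(s,q)$. Let $\eta\to\xi$. The limiting $s$-dimensional space contains $r$ independent vectors of the form $(u,u)$, and $r$ of the form $(u,-u)$. Thus $s\ge2r$, which is false.

So $AV'=AW$, and $V'\subseteq W+v_A\C^{1\times q}$ for generic $A$. Lemma~\ref{lem:cap} gives $V'=W$.

Finally let $V,V'$ be real. Then $H=G^{-1}\bar G$ preserves $V$. The identity $(AH^{-1})(HS)=AS$ and (a) give $H=\pm I_3$. A purely imaginary matrix cannot satisfy $G^\top G=I_3$, so $G$ is real.
\end{proof}

\subsection{The landmark threshold}

Theorem~\ref{th:rigid} identifies each subspace $V_I$ up to its own rotation. To identify atoms, we show that they are the poses shared by the most subspaces. Say that an $s$-sparse real $c$ \emph{represents} a real $S\ne0$ if $S=GB(c)$ for some $G\in O(3)$. Let $\phi(S)$ be the fraction of $s$-sets $I$ that contain the support of a representation, and put $\phi(0)=0$.

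\begin{lemma}\label{lem:atoms}
Let $s\le2q-4$ and $D>s$. For almost every $B$ the following holds. If $S=\lambda GB_i$ with $\lambda\ne0$ and $G\in O(3)$, then all representations of $S$ have support $\{i\}$, so $\phi(S)=s/D$. Every other $S$ has
\[
\phi(S)\le\theta:=\frac{s(s-1)}{D(D-1)}.
\]
\end{lemma}

\begin{proof}
A semialgebraic family of linear subspaces has a null union if it has fewer parameters than their codimension. We apply this in the space of dictionaries, with supports fixed and $\|c_1\|=1$.

Suppose non-proportional $c_1,c_2$, with support sizes $k_1,k_2$, represent the same pose. The equation $B(c_2)=G_2B(c_1)$ imposes $3q$ conditions, with $k_1+k_2+2$ parameters. So $k_1+k_2\ge3q-2$, and
\begin{equation}\label{eq:large}
k_1,k_2\ge3q-2-s\ge s/2+4.
\end{equation}
This proves the statement about atoms.

Next we exclude three pairwise non-proportional representations. Write $B(c_j)=G_jB(c_1)$ for $j=2,3$. If the $c_j$ are independent, there are $6q$ conditions and at most $3s+5<6q$ parameters. Otherwise $c_3=\alpha c_1+\beta c_2$ with $\alpha\beta\ne0$, and
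\[
(\alpha I_3+\beta G_2-G_3)B(c_1)=0 .
\]
If the matrix in parentheses is nonzero, there are at least $4q$ conditions and at most $2s+7<4q$ parameters.

If it is zero, orthogonality of $G_3$ makes $G_2+G_2^\top$ scalar. As $G_2$ has an eigenvalue $\pm1$, this forces $G_2=\pm I_3$. Then $B(c_2\mp c_1)=0$, so the union of the supports has more than $3q$ elements. Each of them belongs to at least two of the three supports. Hence $3s>6q$, a contradiction.

A given $k$-set, $k\le s$, lies in a fraction $f_k=\prod_{i=0}^{k-1}\frac{s-i}{D-i}$ of the $s$-sets. If $S$ has one representation up to scale, with $k\ge2$, then $f_k\le\theta$. If it has two, then (\ref{eq:large}) and $D\ge s+1$ give, for each of them,
\[
f_k\le\theta\prod_{i=2}^{k-1}\frac{s-i}{s+1-i}=\theta\,\frac{s-k+1}{s-1}\le\frac\theta2 .
\]
\end{proof}

We use three standard results, in which $C$ denotes an absolute constant.

(R1) \emph{Cylindrical decomposition} \cite[Chs.~5, 11]{bpr}. Take a formula in $h$ polynomials of degree at most $g\ge2$, with a fixed number of quantified variables. There are $(hg)^{O(1)}$ polynomials of degree $g^{O(1)}$ in the free variables such that its truth value is constant on each connected semialgebraic set where their signs are constant. If the total number of variables is fixed, a cylindrical decomposition with sample points takes $(hg)^{O(1)}$ operations.

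(R2) \emph{Cell counting} \cite{pr}. The sign conditions of $h\ge k$ polynomials of degree at most $g$ on $\R^k$ have at most $(Chg/k)^k$ connected components in total.

(R3) \emph{Random nets} \cite{blumer}. For a semialgebraic family of VC dimension $\nu$, a sample of size $C\rho^{-1}(\nu\log(2/\rho)+\log(2/\delta))$ meets every member of measure at least $\rho$, with probability at least $1-\delta$.

\begin{theorem}\label{th:main}
Let $p\ge4$ and $1\le s\le D$. For almost every dictionary $B$, and every choice of densities in model (\ref{eq:model}), the following holds.

(i) Let $s\le2p-6$. Then every explanation is correct, and its dictionary is equivalent to $B$. For $D=s$ this holds almost surely once
\begin{equation}\label{eq:Ndense}
N\ge s(3q-s)+1 .
\end{equation}
For $D>s$ it holds with probability at least $1-\delta$ once
\begin{equation}\label{eq:Nsparse}
N\ge\frac{CD^2}{D-s}\Big(spD\log^2D+\log\frac1\delta\Big).
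\end{equation}

(ii) Let $s>2p-6$. Then for every $N$, almost surely, every row vector close enough to $d_1$ is the depth of the first image in some explanation.
\end{theorem}

\begin{proof}
The condition in (i) is $s\le2q-4$. We may assume that Lemma~\ref{lem:gen} holds for every $V_I$. Say that a real $V'$ with $\dim V'\le s$ \emph{covers} $I$ if $V'=GV_I$ for some $G\in O(3)$. By Theorem~\ref{th:rigid}:

$(\ast)$ If $V'$ does not cover $I$, the real pairs $(A,S)$ with $S\in V_I$ and $AS\in X_{V'}$ form a set of dimension at most $s+2$.

\emph{The case $D=s$.}
Consider the tuples $(A_t,S_t)_{t\le N}$ whose images are explained by some non-covering $V'$. We may take $\dim V'=s$. Indeed, the $s$-dimensional enlargements of a smaller space form a family of dimension at least $3q-s>3$, so some of them do not cover. The Grassmannian has dimension $s(3q-s)$. By $(\ast)$, the tuples form a semialgebraic set of dimension at most
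\[
s(3q-s)+N(s+2)<N(s+3),
\]
which has probability zero. So every explanation has $V'=GV$. Lemma~\ref{lem:gen}(a) gives $(A_t'G,G^{-1}S_t')=\pm(A_t,S_t)$, and hence $d_t'=\pm d_t$.

\emph{The case $D>s$.}
Say that $B'$ covers $I$ if the span $V'_{I'}$ of some $s$ of its atoms does. Put $\rho=\frac{D-s}{D(D-1)}$. We claim that if $B'$ covers more than a fraction $1-\rho$ of the supports, then it is equivalent to $B$.

A covered support is counted in $\phi(B_j')$ for at least $s$ indices $j$. Thus
\[
\sum_j\phi(B_j')>s(1-\rho)=(D-1)\frac sD+\theta .
\]
By Lemma~\ref{lem:atoms}, every $B_j'$ has the form $\lambda_jG_jB_{\sigma(j)}$. Suppose $V'_{I'}=G_IV_I$. The same lemma and linear independence give $\sigma(I')=I$. Since the atoms have rank three, also $G_j=\pm G_I$ for $j\in I'$.

Each index lies in a fraction $s/D\ge\rho$ of the supports, hence in a covered one. So $\sigma$ is a permutation. For $s\ge2$ and $0<k<D$, convexity gives $\binom ks+\binom{D-k}s\le\binom{D-1}s$. Every partition of the indices into two parts is therefore crossed by at least a fraction $s/D$ of the supports, hence by a covered one. So all $G_j$ agree up to sign, which proves the claim.

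By the claim and $(\ast)$, an inequivalent dictionary fails to explain a random image with probability at least $\rho$. To make this uniform we bound a VC dimension, in the manner of \cite{gj}. The rank of a real matrix is determined by which coefficients of the characteristic polynomial of its Gram matrix vanish. So the condition $Y\in AV'_{I'}$ is a formula in $O(s)$ polynomials of degree $O(s)$. Eliminate the six entries of $A$ by (R1), and apply (R2) in the $k=3qD$ entries of $B'$. If $\nu\ge k$ images are shattered by the sets of unexplained images, then
\[
2^\nu\le\Big(\frac{C\nu}{k}\binom Ds(s+1)^{O(1)}\Big)^k .
\]
Hence $\nu=O(spD\log D)$. By (R3) and (\ref{eq:Nsparse}), with probability at least $1-\delta$ every inequivalent dictionary fails on some image.

It remains to check depths for an equivalent dictionary. By Lemma~\ref{lem:atoms}, $V_K$ does not cover $I$ when $K\ne I$. By $(\ast)$, almost surely no image lies in the view variety of another support. Lemma~\ref{lem:gen}(a) now gives $d_t'=\pm d_t$ as before.

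\emph{Part (ii).}
Here $s\ge2q-3$. Let $\so$ be the skew-symmetric $3\times3$ matrices. On a fixed support $I$, the differential of $(A,c)\mapsto AB(c)$ has image $AV_I+A\,\so B(c)$. Take $B(c)$ to be one atom of rank three. This atom and $\so$ contribute four dimensions, and the other $s-1\ge2q-4$ matrices $AB_i$ can be chosen freely. So the differential is onto in an example, hence generically, hence almost surely at all samples.

Pick $i\in I_1$ and a small row vector $w$, and replace $B_i$ by $B_i+v_{A_1}w/c_{1i}$. The first image is unchanged, and its depth becomes $d_1+w$. The implicit function theorem gives nearby cameras and coefficients for each of the other images.
\end{proof}

\subsection{Polynomial running time}

Write $\cN(A,S)=(AV+A\,\so S)^\perp$. For generic $(A,S)$ this is the normal space of $X_V$ at $AS$. Counting shows that $X_V$ has some equation of bounded degree, but Stage 2 needs enough equations to span $\cN(A,S)$. We obtain them by turning one equation into a bounded-degree formula for the camera.

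\begin{lemma}\label{lem:eq}
For $0<\epsilon\le1/2$ there are $m,n,q_0$, depending only on $\epsilon$, with the following property. Let $q\ge q_0$ and $q+3\le s\le(2-\epsilon)q$, and let $V$ be generic.

(i) For generic $(A,S)$, the gradients at $AS$ of the degree-$m$ forms vanishing on $X_V$ span $\cN(A,S)$.

(ii) For $n$ generic pairs, $\sum_tA_t^\top\cN(A_t,S_t)=V^\perp$.
\end{lemma}

\begin{proof}
Take $q_0\ge6/\epsilon$, so that $2q-s\ge6$.

\emph{Step 1: one equation.}
Substituting $Y=AB(c)$ sends a form of degree $k$ to a polynomial of bidegree $(k,k)$ in $(A,c)$. For $k\le q$, the ratio of the dimensions of these two spaces is
\[
\frac{\binom{2q+k-1}{k}}{\binom{k+5}5\binom{s+k-1}k}\ge\frac{(1+\epsilon/3)^k}{(k+1)^5}.
\]
This exceeds one for some $k=k(\epsilon)$; take $q_0\ge k$. So a nonzero form of degree $k$ vanishes on $X_V$. Let $F$ be a nonzero vanishing form of least degree. Then $\nabla F\ne0$ at a generic point of $X_V$.

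\emph{Step 2: a formula for the camera.}
The generic space $V^\perp$ has no matrix of rank one, because $s\ge q+2$. It also has no two-dimensional subspace whose matrices all have their rows in one plane of $\C^q$. Indeed, such subspaces depend on $2(q-2)+8<2s$ parameters, while orthogonality to one of them imposes $2s$ conditions on $V$.

Let $Y=AS$ be generic and put $\Lambda=\nabla F(Y)$. Consider the linear system
\begin{equation}\label{eq:camera}
\langle\Lambda,MB_i\rangle=0,\qquad i=1,\dots,s,
\end{equation}
in $M\in\C^{2\times3}$. It says that $M^\top\Lambda\in V^\perp$, and $M=A$ is a solution. By the first property $\Lambda$ has rank two. By the second, the solution space is exactly $\C A$. Apply Cramer's rule to five of the equations that are generically independent. This gives a homogeneous polynomial map $\hat A(Y)$, of degree at most $5k$, such that $\hat A(AS)$ is generically a nonzero multiple of $A$.

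\emph{Step 3: constraints for a known camera.}
For $v\ne0$ let $K_v=\{U\in V^\perp:v^\top U=0\}$. Then
\begin{equation}\label{eq:K}
K_{v_A}=A^\top(AV)^\perp,\qquad\sum_vK_v=V^\perp,
\end{equation}
where the second identity is dual to Lemma~\ref{lem:cap}. Let $\mathcal U$ be the space of homogeneous polynomial maps $U:\C^3\to V^\perp$ of degree $l$ with $v^\top U(v)=0$. We claim that for some $l=l(\epsilon)$, their values at each $v\ne0$ fill $K_v$.

Let $\mathcal P_j$ be the forms of degree $j$ in $v$. We first show that
\begin{equation}\label{eq:onto}
\mathcal P_{l-1}\otimes V^\perp\to\mathcal P_l\otimes\C^q,\qquad f\mapsto v^\top f(v),
\end{equation}
is onto. This map is given by a generic $q\times(3q-s)$ matrix of linear forms. Surjectivity is open, so one example suffices.

Split the $q$ rows into $h=\lfloor(2q-s)/2\rfloor\ge\epsilon q/3$ groups of size at most $\lceil3/\epsilon\rceil$. For a group of size $j$, use the $j\times(j+2)$ band matrix whose rows are the shifts of $(v_1,v_2,v_3)$. Place these blocks diagonally in $q+2h\le3q-s$ columns, and pad with zeros. Each block has full row rank at every $v\ne0$. By the Nullstellensatz, its graded cokernel vanishes in all large degrees. The block sizes are bounded in terms of $\epsilon$, so one degree $l(\epsilon)$ serves for all.

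Now let $U_0\in K_{v_0}$. Choose linear coordinates $x_1,x_2,x_3$ with $v_0=(1,0,0)$, so that $v^\top U_0=x_2w_2+x_3w_3$. By (\ref{eq:onto}), choose $f_j$ with $v^\top f_j=x_1^lw_j$. Then $x_1^lU_0-x_2f_2-x_3f_3$ lies in $\mathcal U$ and equals $U_0$ at $v_0$. This proves the claim.

\emph{Step 4: proof of (i).}
For $U\in\mathcal U$ put $E_U(M,Y)=\langle U(v_M),M^\top Y\rangle$. It vanishes when $M\in\cone$ and $Y\in MV$. Let $Q_1,Q_2$ be the two quadrics defining $\cone$. The forms
\[
Q_1(\hat A(Y)),\quad Q_2(\hat A(Y)),\quad E_U(\hat A(Y),Y)
\]
vanish on $X_V$ and have degree at most $m=5k(2l+1)+1$. Multiplying by powers of a linear form that is nonzero at $Y=AS$ raises their degrees to $m$, and only rescales their gradients there.

Suppose $\dot Y$ is orthogonal to all these gradients. Write $\hat A(Y)=\lambda A$ and $\dot M=d\hat A(\dot Y)$. The differentials of $Q_1,Q_2$ are independent at $\lambda A$, so $\dot M$ lies in the tangent space $\C A+A\,\so$ of $\cone$. Hence
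\[
\dot Y_0:=\dot MS/\lambda\in AV+A\,\so S .
\]
Differentiating $E_U(M,MS/\lambda)=0$ along $\cone$ gives $dE_U(\dot M,\dot Y_0)=0$. The choice of $\dot Y$ gives $dE_U(\dot M,\dot Y)=0$. Subtracting, and using Step 3, we see that $\dot Y-\dot Y_0$ is orthogonal to $AK_{v_A}=(AV)^\perp$. So $\dot Y\in AV+A\,\so S$. Conversely, the gradient of every form vanishing on $X_V$ is orthogonal to this space.

\emph{Step 5: proof of (ii).}
A form of degree $l$ is determined by its values at $n_0=\binom{l+2}2$ generic directions. By Step 3 and (\ref{eq:K}), generic cameras $A_1,\dots,A_{n_0}$ therefore satisfy $\sum_jA_j^\top(A_jV)^\perp=V^\perp$.

For generic $V,A,S,S'$, the sum $AV+A\,\so S+A\,\so S'$ has dimension $s+6$. To see this, take $S=B_1$ and $S'=B_2$ with six independent rows. They contribute eight dimensions, the other $s-2$ matrices $AB_i$ are free, and $s+6\le2q$. It follows that $\cN(A,S)+\cN(A,S')=(AV)^\perp$.

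Thus (ii) holds for $n=2n_0$ pairs in which each camera is used twice. The spaces $\cN$ have constant dimension near this configuration, and the sum in (ii) always lies in $V^\perp$. So equality holds on a nonempty Zariski-open set.
\end{proof}

We count exact real arithmetic operations, comparisons, and extractions of real roots of univariate polynomials. The last primitive is also what an exact singular value decomposition needs.

\begin{theorem}\label{th:alg}
Fix $0<\epsilon\le1/2$, and let
\[
D=s\le\min\{2p-6,\ (2-\epsilon)(p-1)\}.
\]
There is an algorithm that uses $p^{O_\epsilon(1)}$ images and operations and has the following guarantee. For almost every $B$ and every density, it almost surely returns an equivalent dictionary and the depths $\pm d_t$.
\end{theorem}

\begin{proof}
We first recover the model on $q'\le q$ of the columns. If $s$ is below a constant depending on $\epsilon$, keep $q'=\lceil s/2\rceil+2$ columns and the number of images in (\ref{eq:Ndense}). Finding an explanation is then a problem of bounded size. It is solved by (R1), and the answer is equivalent to the truth by Theorem~\ref{th:main}.

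Otherwise keep $q'=\lceil s/(2-\epsilon)\rceil$ columns. Then $q'\ge q_0$ and $q'+3\le s\le(2-\epsilon)q'$. Run the algorithm of Section~\ref{sec:alg} with $m,n$ from Lemma~\ref{lem:eq}. Take $N\ge\max\{n,\binom{2q'+m-1}m\}$, satisfying (\ref{eq:Ndense}) as well.

As long as some form vanishes on the previous images but not on $X_V$, the next image almost surely lowers the dimension of the space of vanishing forms. So Stage 1 finds exactly the degree-$m$ forms vanishing on $X_V$. By Lemma~\ref{lem:eq}(i), Stage 2 finds the normal spaces. By Lemma~\ref{lem:eq}(ii), the true cameras are feasible in Stage 3. By Theorem~\ref{th:main}, every feasible choice returns $GV$ for some $G\in O(3)$.

To solve Stage 3, note that (\ref{eq:align}) is the kernel of a matrix of size $O_\epsilon(q)$ that is linear in $A_1',\dots,A_n'$. The conditions $\dim V'=s$ and $Y_t\in AV'$ are rank conditions. Express them through characteristic polynomials of Gram matrices, using the same six variables $A$ for every $t$. This gives polynomially many polynomials of degree $O(q)$ in $6n+6$ variables, computable in polynomial time. One cylindrical decomposition decides all the conditions on each cell of $\R^{6n}$ and gives a feasible point. By (R1) it takes polynomial time.

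Finally, solve for the camera of each image by (R1), and for its coefficients by linear algebra. By Lemma~\ref{lem:gen}(a), these are the true ones up to $G$, a fixed change of basis, and a common sign for each image. Each discarded column $(b_1,\dots,b_s)$ of the dictionary now satisfies the consistent linear system $A_t'\sum_ic_{ti}'b_i=y_t$, where $y_t$ is that column of $Y_t$. No nonzero $(b_i)$ is annihilated by all cameras and coefficients. So each image almost surely shrinks the kernel until it is zero, and $3s$ images suffice.
\end{proof}

\begin{corollary}
Fix $s\le2p-6$. For almost every dictionary of any size $D>s$, with probability at least $1-\delta$, the depths of $N\ge C_sD^s\log(D/\delta)$ images are found up to sign in time polynomial in $p$ and $N$. Here $C_s$ depends only on $s$.
\end{corollary}

\begin{proof}
Keep $q'=\lceil s/2\rceil+2$ columns and put $k=s(3q'-s)+1$. Test each set of $k$ images for an explanation by one $s$-dimensional space. This is a problem of bounded size. By the dimension count for (\ref{eq:Ndense}), almost surely any such space covers the support of one of the images. By $(\ast)$ and Lemma~\ref{lem:atoms}, all $k$ images then have that support. With probability at least $1-\delta$, every support occurs at least $k\ge3s$ times. The tests then sort the images by support, and each class is reconstructed as in the bounded case above.
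\end{proof}

\subsection{Discussion}

The dictionary size affects the number of images, but not the number of landmarks. For $D=s=2p-6$, the bound (\ref{eq:Ndense}) is optimal up to four images. Indeed, the map from models, cameras and poses to images has generic fibers of dimension at least $s(3q-s)-N$, while the equivalent solutions account for only three dimensions.

If $2\le s<D$ and coefficients are required to be nonnegative, as in \cite{wangni}, one mirror ambiguity remains for the whole data set. The sampled supports must connect all atoms, since otherwise one component could be rotated separately. Nonnegativity then forces all $\lambda_j$ to have the same sign.

Identifiability from the image distribution survives independent isotropic Gaussian noise of unknown variance. Suppose two models give the same noisy distribution. By Fourier inversion, one clean distribution is the other convolved with a Gaussian of nonnegative variance. Both are supported in dimension at most $s+3<2q$, so this variance is zero. The clean distributions agree, and the proof of Theorem~\ref{th:main} applies.

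The results have limits. Some genericity is needed, since duplicating a landmark raises $p$ without adding information. We prove no finite-sample error bound under noise. The exponent in Theorem~\ref{th:alg} is large, and the algorithm has not been implemented. For $s=(2-o(1))p$, and for over-complete dictionaries with growing $s$, we prove identifiability but no polynomial running time.

\section{Conclusion}

A generic sparse pose dictionary is determined by 2D landmarks exactly when each image has more coordinates than unknowns of its own. The rank condition of factorization methods is asymptotically six times more restrictive. For linear shape models, all but an arbitrarily small fraction of this gap can be closed in polynomial time.

\end{document}
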